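# The Price of a Deadline: Communication Bounds for Distributed Influence Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lucier, Oren and Singer estimate influence in the independent cascade model to relative error ε, at any time horizon t, by simulations that infect Õ(n/ε²) nodes in total. On a network stored across machines, this gives a protocol that communicates Õ(n/ε²) bits. We show that no algorithm can improve this bound for all horizons. For small ε ≥ n^{-1/4} and 1/ε² ≤ t ≤ n/4, two machines must exchange Ω(n/ε²) bits, however many rounds and however much computation they use. For every constant horizon, in contrast, we give a protocol for arbitrary directed networks that uses Õ(n/ε) bits. For t ≥ 9 and ε ≥ n^{-1/2}, this is optimal up to subpolynomial factors. We also prove a lower bound that interpolates between the two regimes.

## 1. INTRODUCTION

A forecast of a cascade usually comes with a date: we want to know how many people a message will have reached after a given number of steps. The networks on which such forecasts are made seldom fit on one machine. A simulated cascade therefore passes back and forth between machines, and the resulting traffic is a basic cost of the forecast.

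**The cost of simulation.** Lucier, Oren and Singer [11] showed how to control this cost. Their algorithm INFEST estimates the tail probabilities of the cascade size, and it takes many samples only when samples are cheap. All its simulations together infect Õ(n/ε²) nodes. Announcing each infection once gives a protocol with Õ(n/ε²) bits of communication. They present the result for complete cascades and state that it holds at every horizon.

Their lower bound is Ω(√n) neighborhood queries, and it does not grow with the precision. Yet machines can do much more than simulate. They can compute expectations over their own edges, exchange sketches, and adapt over many rounds.

*Must an estimate of influence cost as much communication as simulation does?*

**Main Results.** The answer depends on the horizon t. Throughout, n is large and ε is below a small absolute constant.

Our main result is that Ω(n/ε²) bits are necessary when ε ≥ n^{-1/4} and 1/ε² ≤ t ≤ n/4 (Theorem 3). In this range the bound of [11] is optimal up to logarithmic factors. The result holds for a single seed and two machines, each of which knows all incoming and outgoing edges of its own nodes.

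For short horizons, simulation is quadratically wasteful in 1/ε. We give a protocol that uses (n/ε)·O(log n)^{t+3} bits for ε ≥ 1/n. It works for any directed network and any division of the edges among at most n machines that share a blackboard (Theorem 11).

Between the two regimes, for ε ≥ n^{-1/2} and 9 ≤ t ≤ min{1/ε², √n}, we show that n√t/ε^{1−o(1)} bits are necessary (Theorem 4).

For ε = n^{-c} with a fixed 0 < c ≤ 1/4, the two-machine bounds are as follows, up to factors of n^{o(1)}.

| Horizon | Lower bound | Upper bound |
|---|---|---|
| 9 ≤ t = o(log n / log log n) | n/ε | n/ε |
| larger t, up to 1/ε² | n√t/ε | n/ε² [11] |
| 1/ε² ≤ t ≤ n/4 | n/ε² | n/ε² [11] |
| t > n/4, including complete cascades | n/ε | n/ε² [11] |

We do not close the gaps in the second and fourth rows. We do show that even for complete cascades, estimating one tail probability to within ε requires Ω(n/ε²) bits when ε ≥ n^{-1/2} (Proposition 5). An improvement there must therefore avoid the intermediate quantities that INFEST computes.

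### 1.1 Related work

We use the independent cascade model of Kempe, Kleinberg and Tardos [10]. Nguyen et al. [12] removed logarithmic factors from the sampling bound of [11], leaving its dependence on ε quadratic. Sadeh, Cohen and Kaplan [15] studied the sample complexity of influence maximization with a bounded horizon. Recent work gives nearly linear time influence maximization for every budget [16, 22] and an approximation scheme for two-terminal reliability [6]. These papers do not bound communication. We know of no earlier protocol for influence estimation on general networks with subquadratic dependence on 1/ε, even at a constant horizon, and no earlier lower bound of order n/ε² for interactive protocols.

The closest work concerns other estimation problems. Van Gucht et al. [17] showed that estimating the number of nonzero entries of a distributed matrix product takes Ω(n/ε²) bits with a single message. Woodruff and Zhang [21] showed that Õ(n/ε) bits suffice with two rounds, so one-way bounds say little about our question.

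Gopalan et al. [7] estimate the mean of any bounded two-party function under a product distribution, at a cost of Õ(1/ε) times its one-way complexity. They show that one-way complexity cannot be replaced by interactive complexity in general. For set disjointness they record a lower bound of Ω(n/√ε). Our protocol follows the variance reduction idea of [7, 21]. Those protocols do not suffice here, because directed reachability has one-way complexity Ω(n²) even within three steps.

Our proofs borrow several tools. The path with graded detours in Section 3.1 comes from hardness results for replacement paths [9, 18]. Section 3.3 uses the graphs of Ruzsa and Szemerédi [14], which are a standard tool in communication lower bounds (see, e.g., [1]). The protocol uses martingale control variates [8], reverse sampling [4], and the random subgraph method of Weimann and Yuster [19].

## 2. PRELIMINARIES

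**The Independent Cascade model.** A network is a simple directed graph $G=(V,E,\mathbf w)$ with $|V|=n$ and weights $w_e\in[0,1]$. A *world* $\omega\subseteq E$ contains each edge $e$ independently with probability $w_e$. Its edges are *live*, and the other edges have *failed*. We write $d_\omega$ for distance along live edges.

Given a nonempty seed set $S$, node $v$ is infected at time $d_\omega(S,v)$. For a horizon $1\le t\le n$, put

$$I_t=|\{v: d_\omega(S,v)\le t\}|,\qquad h_t(G)=\mathbb E[I_t].$$

The case $t=n$ is the complete cascade.

**The communication model.** The data $V,S,t,\epsilon$ are public. The edges and their weights are divided among $k$ machines, which write messages on a shared blackboard. Randomness, local computation and the number of rounds are unrestricted. A protocol must output a value in $(1\pm\epsilon)h_t(G)$ with probability at least $2/3$. Its cost is the worst-case number of bits written. We reduce the error probability by taking medians whenever needed.

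Our upper bound allows any division of the edges. Our lower bounds hold in a more generous setting, modeled on the link server of [11]. The nodes are publicly divided between two machines, Alice and Bob, and each machine knows all edges entering or leaving its own nodes. We write $C(n,t,\epsilon)$ for the optimal cost in this setting.

We always assume that $n$ exceeds an absolute constant. The symbol $\epsilon_0$ denotes a sufficiently small positive absolute constant.

## 3. THE COMPLEXITY OF A DEADLINE

We reduce from the following problem. Alice holds $A_1,\dots,A_N\subseteq[q]$ and Bob holds $B_1,\dots,B_N\subseteq[q]$. They wish to estimate

$$\mathrm{SUM}=|\{i: A_i\cap B_i\ne\emptyset\}|.$$

The next bound is due to Woodruff and Zhang [20]. The appendix derives the exact form we use.

**LEMMA 1.** *There is a constant $0<c_0\le 1/3$ such that, for all $N,q\ge1$, estimating SUM to within $c_0\sqrt N$ with probability $2/3$ requires $\Omega(Nq)$ bits.*

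A first attempt shows the difficulty. Let node $a_i$ point to the elements of $A_i$, and let the elements of $B_j$ point to node $b_j$. Random edges can select an entry $a_i$ and an exit $b_j$. But the two selections are independent, so we learn about a random pair $(A_i,B_j)$, and that average can be estimated with Õ(n/ε) bits [21]. We need to force $i=j$, although an infection carries no record of its route.

A single *failed* edge does this. On a path, it determines both the last point at which the cascade can leave and the first point at which it can return. A deadline then rules out every other detour.

### 3.1 Selection by failure

A *$T$-core* is a network with layers $0,\dots,5$ in which every edge goes from one layer to the next. Layer 0 is $\{a_1,\dots,a_T\}$ and layer 5 is $\{b_1,\dots,b_T\}$. The *value* of the core is

$$\bar c=\frac1T\sum_{i=1}^T\mathbb P[a_i\text{ reaches }b_i].$$

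In our cores, Alice's input affects only edges from layer 1 to layer 2. Bob's input affects only edges from layer 3 to layer 4. Bob owns layers 3 to 5, and Alice owns every other node. Each therefore knows all edges at their own nodes.

**LEMMA 2.** *Let $T\le\sqrt n/5$. Suppose that either $3T+6\le t\le n/4$, or $T=1$ and $t\ge9$. Then the value of a $T$-core with at most $n/8$ nodes can be estimated to within $11\epsilon$, with probability $2/3$, using $O(C(n,t,\epsilon))$ bits.*

PROOF. Extend the core to a network $G$ as follows. All new edges have weight 1, except those of the spine.

1. Add a *spine* $v_0\to v_1\to\dots\to v_T$. Each edge $e_i=(v_{i-1},v_i)$ has weight $1-1/T$.
2. For each $i$, add a path of $2(T-i)+1$ edges from $v_{i-1}$ to $a_i$, and a path of $2i$ edges from $b_i$ to $v_i$. All interior nodes are new.
3. Add a path of $t-3T-6$ edges from the seed to $v_0$. If this length is zero, or if $T=1$, take $v_0$ itself as the seed.
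4. Make the remaining $n_0$ nodes *leaves*, each with an edge from $v_T$.

Steps 1 and 2 add $2T^2+1\le n/8$ nodes, and step 3 adds at most $n/4$. Hence $n_0\ge n/2$.

The leaves are infected by time $t$ exactly when $d_\omega(v_0,v_T)\le 3T+5$. For $T\ge2$ this follows from step 3. For $T=1$ the spine edge always fails, so this distance is either 8 or infinite.

If no spine edge fails, the leaves are infected on time. Otherwise, let $e_{i_0}$ and $e_{i_1}$ be the first and last failed spine edges. A live path from $v_0$ to $v_T$ must use the core. Suppose it first enters at $a_i$ and last exits at $b_j$. Then $i\le i_0$ and $j\ge i_1$.

The path takes $(i-1)+2(T-i)+1=2T-i$ steps to reach $a_i$. It takes $2j+(T-j)=T+j$ steps after $b_j$. In between it takes at least 5 steps, with equality only if it crosses the core just once. Its length is therefore at least

$$3T+5+(j-i).$$

So it can be on time only if $i=i_0=i_1=j$ and $a_i$ reaches $b_i$ inside the core. Conversely, these conditions give a path of length $3T+5$.

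Let $G^-$ be $G$ without the edges to the leaves. All other nodes are infected at the same times in both networks. With the convention $0^0=1$, we obtain

$$h_t(G)-h_t(G^-)=n_0\Big[(1-1/T)^T+(1-1/T)^{T-1}\,\bar c\Big].$$

Both influences are at most $n$, so we can estimate their difference to within $2\epsilon n$. Since $(1-1/T)^{T-1}\ge1/e$, this determines $\bar c$ to within $4e\epsilon<11\epsilon$. □

### 3.2 Simulation is optimal

**THEOREM 3.** *If $n^{-1/4}\le\epsilon\le\epsilon_0$ and $1/\epsilon^2\le t\le n/4$, then $C(n,t,\epsilon)=\Omega(n/\epsilon^2)$.*

PROOF. Put $c_1=(c_0/11)^2$, $N=T=\lfloor c_1/\epsilon^2\rfloor\ge1$, and $q=\lfloor n/32\rfloor$. Given an instance of Lemma 1, build a core with the following edges of weight 1, for $i\in[T]$ and $j\in[q]$:

$$a_i\to\ell_i,\qquad \ell_i\to y_j\ \ (j\in A_i),\qquad y_j\to y'_j,\qquad y'_j\to r_i\ \ (j\in B_i),\qquad r_i\to b_i.$$

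Node $a_i$ reaches $b_i$ exactly when $A_i\cap B_i\neq\emptyset$. Thus $\bar c=\mathrm{SUM}/T$.

We have $T\le\sqrt n/5$ and $3T+6\le9T\le t$. The core has $4T+2q\le n/8$ nodes. Lemma 2 therefore estimates SUM to within $11\epsilon T\le c_0\sqrt T$. By Lemma 1, this requires $\Omega(Tq)=\Omega(n/\epsilon^2)$ bits. □

The inputs in this proof are only $O(n/\epsilon^2)$ bits long. On these networks, no protocol beats sending an entire input by more than a constant factor.

### 3.3 Shorter horizons

A shorter deadline permits only a shorter spine. We compensate by placing many instances behind each spine edge.

**THEOREM 4.** *Let $n^{-1/2}\le\epsilon\le\epsilon_0$ and $9\le t\le n$. Put $t_*=\min\{t,\epsilon^{-2},\sqrt n\}$ if $t\le n/4$, and $t_*=1$ otherwise. Then*

$$C(n,t,\epsilon)\ \ge\ \frac{n\sqrt{t_*}}{\epsilon}\cdot2^{-O(\sqrt{\log(1/\epsilon)})}.$$

PROOF. By Behrend's theorem [3], there is a $\gamma=2^{O(\sqrt{\log(1/\epsilon)})}$ with the following property. For each positive integer $K\le1/\epsilon$, some $\Lambda\subseteq[K]$ of size at least $K/\gamma$ contains no nontrivial three-term arithmetic progression. Set

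$$D=\lceil\log_2(1/\epsilon)\rceil,\qquad \kappa=\frac{c_0}{6000D^4\sqrt\gamma},$$

$$T=\max\Big\{1,\Big\lfloor\min\Big\{\frac{t_*}9,\frac{\kappa^2}{\epsilon^2}\Big\}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac{\kappa}{\epsilon\sqrt T}\Big\rfloor,\qquad q=\Big\lfloor\frac n{32K}\Big\rfloor.$$

For $\epsilon\le\epsilon_0$ we have $\kappa\ge\epsilon$, so $1\le K\le1/\epsilon$. We also have $T\ge\kappa^2t_*/18$ and $TK\le\sqrt T/\epsilon\le n^{3/4}$. The pair $T,t$ satisfies the hypotheses of Lemma 2.

*The core.* Take $N=TK|\Lambda|$ pairs of subsets of $[q]$, indexed by $(i,x,\lambda)\in[T]\times[K]\times\Lambda$. Call $(u,v)\in[3K]^2$ *special* if it equals $(x+\lambda,x+2\lambda)$ for some $x\in[K]$ and $\lambda\in\Lambda$. A special pair determines its $x$ and $\lambda$.

For a parameter $\theta\in[0,1]$, the core has the following edges. The first group has weight $1-e^{-\theta/(3K)}$, and all others have weight 1.

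- $a_i\to\ell_{i,u}$ and $r_{i,v}\to b_i$, for all $i\in[T]$ and $u,v\in[3K]$.
- $y_{x,j}\to y'_{x,j}$, for all $x\in[K]$ and $j\in[q]$.
- $\ell_{i,x+\lambda}\to y_{x,j}$ for $j\in A_{i,x,\lambda}$, and $y'_{x,j}\to r_{i,x+2\lambda}$ for $j\in B_{i,x,\lambda}$.
- $\ell_{i,u}\to o_u$ and $o'_v\to r_{i,v}$ for all $i,u,v$, and $o_u\to o'_v$ whenever $(u,v)$ is not special.

There are at most $14TK+2Kq\le n/8$ nodes.

If $(u,v)$ is not special, then $\ell_{i,u}$ reaches $r_{i,v}$. Now let $(u,v)=(x+\lambda,x+2\lambda)$. A path from $\ell_{i,u}$ to $r_{i,v}$ must pass through some $y_{x',j}$. This requires $u=x'+\mu$ and $v=x'+2\nu$ with $\mu,\nu\in\Lambda$. Then $\lambda+\mu=2\nu$, which forces $\lambda=\mu=\nu$ and $x'=x$. So the path exists exactly when $A_{i,x,\lambda}$ meets $B_{i,x,\lambda}$.

The fraction of triples $(i,u,v)$ for which $\ell_{i,u}$ reaches $r_{i,v}$ is therefore

$$\rho=1-\frac{N-\mathrm{SUM}}{9TK^2}.\tag{1}$$

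*Recovering $\rho$.* The live edges out of $a_i$ are distributed as the edges hit by a Poisson($\theta$) number of uniform draws. The same holds, independently, for the edges into $b_i$. Hence

$$F(\theta):=e^{2\theta}\,\bar c(\theta)=\sum_{j,l\ge1}\rho_{jl}\frac{\theta^{j+l}}{j!\,l!},\qquad 0\le\rho_{jl}\le1,\quad\rho_{11}=\rho.$$

The coefficient of $\theta^2$ is $\rho$, and the coefficient of $\theta^m$ is at most $2^m/m!$. So the degree-$D$ truncation $P$ of $F$ is within $\epsilon$ of $F$ on $[0,1]$.

Apply Lemma 2 at every multiple of $1/(2D^2)$ in $[0,1]$, with $O(\log D)$ repetitions at each point. With probability $2/3$, we obtain all these values of $P$ to within $(11e^2+1)\epsilon\le83\epsilon$. Choose any polynomial $\tilde P$ of degree at most $D$ that fits the estimates to within $83\epsilon$. Then $Q=P-\tilde P$ has absolute value at most $166\epsilon$ on the grid.

Markov's inequality for polynomials states that $\|Q'\|\le2D^2\|Q\|$ in the supremum norm on $[0,1]$. Every point is within $1/(4D^2)$ of the grid, so $\|Q\|\le166\epsilon+\|Q\|/2$. Thus $\|Q\|\le332\epsilon$. Applying the inequality twice gives $|Q''(0)|/2\le664D^4\epsilon$.

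The coefficient of $\theta^2$ in $\tilde P$ is therefore within $664D^4\epsilon$ of $\rho$. By (1), we learn SUM to within

$$6000D^4\epsilon TK^2\le c_0K\sqrt{T/\gamma}\le c_0\sqrt N.$$

Lemma 1 now gives

$$D^2\log D\cdot C(n,t,\epsilon)=\Omega(Nq)=\Omega(nTK/\gamma)=\Omega\Big(\frac{\kappa^2}{\gamma}\cdot\frac{n\sqrt{t_*}}{\epsilon}\Big),$$

as required. □

### 3.4 Tail probabilities

INFEST assembles its answer from estimates of tail probabilities. These are already hard for shallow cascades, with or without a deadline.

**PROPOSITION 5.** *Let $n^{-1/2}\le\epsilon\le\epsilon_0$ and $4\le t\le n$. There is a threshold $J=\Theta(n)$ such that two machines need $\Omega(n/\epsilon^2)$ bits to estimate $\mathbb P[I_t\ge J]$ to within $\epsilon$ with probability $2/3$.*

PROOF. Take $N=\lfloor c_1/\epsilon^2\rfloor$ and $q=\lfloor n/32\rfloor$, and choose $r$ with $8q\le2^r<16q$. The seed has an edge of weight $1/N$ to each of $x_1,\dots,x_N$. All other edges have weight 1:

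- $x_i\to x'_i$, and both $y_j\to y'_j$ and $y'_j\to y_j$.
- $x_i\to y_j$ for $j\notin A_i$, and $x'_i\to y'_j$ for $j\notin B_i$.
- $x_i\to u$ for each $u\in\mathbb F_2^r$ with $\langle u,\mathrm{bin}(i)\rangle=1$. Here the vectors $u$ are $2^r$ further nodes, and $\mathrm{bin}(i)$ is the binary expansion of $i\le N<2^r$.

Pad the network to $n$ nodes with isolated nodes. Bob owns the primed nodes. Every cascade ends within four steps. Put $J=3+2^{r-1}+2q$.

If no $x_i$ is infected, then $I_t=1$. If exactly one is, then $I_t=J-2|A_i\cap B_i|$. If at least two are, they infect at least $3\cdot2^{r-2}\ge2^{r-1}+2q$ vector nodes, so $I_t\ge J$. Therefore

$$\mathbb P[I_t\ge J]=\mathbb P[\mathrm{Bin}(N,1/N)\ge2]+(1-1/N)^{N-1}\,\frac{N-\mathrm{SUM}}N.$$

An estimate to within $\epsilon$ gives SUM to within $e\epsilon N\le c_0\sqrt N$, and Lemma 1 applies. □

## 4. CORRECTED SAMPLING

We now show that short horizons allow a better dependence on ε. Whenever a machine flips the coin of an edge, it will estimate how much the outcome changes the expected size of the cascade, and subtract that change. Exact corrections would remove all variance. We show that corrections based on $s$ reverse samples shrink the usual variance bound by a factor of order $s/t$. The same reverse samples serve every forward simulation.

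Write $h=h_t(G)$ and $p=h/n\ge1/n$.

### 4.1 Probing a partial cascade

Order the edges by owner, then by tail, then by head. A simulation has rounds $i=0,\dots,t-1$, and each round has one *slot* for each edge, in this order. Let $\tau(v)$ denote the infection time of $v$, with $\tau=0$ on $S$.

At the slot of $e=(u,v)$ in round $i$, nothing happens unless $\tau(u)=i$. In that case the owner *reveals* whether $e$ is live. If it is live and $v$ is uninfected, the owner announces that $\tau(v)=i+1$.

A *state* $\sigma$ consists of the slot just completed and the times assigned so far. It determines which edges belong to the revealed set $R$. In round $i$, the set $R$ contains every edge whose tail has time less than $i$, and every tail of an edge in $R$ has time at most $i$. Moreover, $\tau(v)=d_{\omega\cap R}(S,v)$.

A *probe* is a fresh world $\omega'$ together with a uniformly random node $z$. For a state $\sigma$ in round $i$, set $g(\sigma)=1$ if $z$ is infected, or if

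$$\tau(u)+d_{\omega'\setminus R}(u,z)\le t\quad\text{for some infected }u\text{ with }\tau(u)\ge i.\tag{2}$$

Otherwise set $g(\sigma)=0$.

When an edge $e$ is revealed, let $\sigma^1$ and $\sigma^0$ be the next states if it is live or failed, respectively. Let $\Delta_e$ be the mean of $g(\sigma^1)-g(\sigma^0)$ over the probe. Write $\omega_e$ for the indicator that $e$ is live.

**LEMMA 6.** *Let $\alpha=(\omega\cap R)\cup(\omega'\setminus R)$. Then $g(\sigma)=1$ if and only if $d_\alpha(S,z)\le t$. Consequently $g(\sigma^1)-g(\sigma^0)\in\{0,1\}$, and*

$$\frac{I_t}n-p=\sum_{e\text{ revealed}}(\omega_e-w_e)\Delta_e,\qquad\mathbb E\sum_{e\text{ revealed}}w_e\Delta_e\le tp.$$

PROOF. If $g(\sigma)=1$, then clearly $d_\alpha(S,z)\le t$. Conversely, take a path in $\alpha$ of length at most $t$ from $S$ to an uninfected $z$. Let $u$ be its last infected node. No edge after $u$ is in $R$, so $\tau(u)\ge i$.

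The part of the path before $u$ has length at least $\tau(u)$. This is clear if it lies in $R$. Otherwise, its first edge outside $R$ leaves a node of time at least $i$, so its length is at least $i+1\ge\tau(u)$. This proves (2).

The mean of $g(\sigma)$ over the probe is thus the conditional expectation of $I_t/n$ given the revealed coins. The first identity sums the increments of this martingale.

For the inequality, consider the full world $\omega$ and a uniform target $z$. Given the history before $e$ is revealed, $w_e\Delta_e$ is the probability that $z$ is infected by time $t$ and that deleting $e$ would prevent this. If $z$ is infected by time $t$, all such edges lie on one path of length at most $t$. Their expected number is therefore at most $tp$. □

### 4.2 Sketching a probe

A probe may contain $\Theta(n^2)$ live edges, so the machines cannot publish it. Publishing one search tree is not enough either, because (2) requires deleting the large set $R$. The next lemma shows that only a few of these deletions matter.

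Put $L=\lceil7\log_2n\rceil$ and $f=tL$. If $d_\alpha(S,z)>t$, call an edge $e$ *critical* for $\alpha$ when $d_{\alpha\cup\{e\}}(S,z)\le t$.

**LEMMA 7.** *Fix $z$, and let $\alpha,\beta$ be independent worlds. The probability that $d_\alpha(S,z)>t$ and $\beta$ contains more than $f$ edges critical for $\alpha$ is at most $t2^{-L}\le n^{-6}$.*

PROOF. A critical edge $(u,v)$ has a *level* $j=d_\alpha(S,u)\le t-1$, and it satisfies $d_\alpha(v,z)\le t-1-j$. It suffices to bound by $2^{-L}$ the probability that $d_\alpha(S,z)>t$ and $\beta$ has more than $L$ critical edges of a given level $j$.

Let $X$ be the set of nodes at distance at most $j$ from $S$ in $\alpha$, and let $U$ be those at distance exactly $j$. Let $Z$ be the set of nodes that reach $z$ in $\alpha$ within $t-1-j$ steps without visiting $X$. These sets can be found by examining only edges with tails in $X\setminus U$ or outside $X$. Conditional on them, the edges from $U$ to $Z$ retain their original independent laws in both worlds.

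Suppose $d_\alpha(S,z)>t$. Then no edge from $U$ to $Z$ is in $\alpha$. Also, every critical edge of level $j$ goes from $U$ to $Z$, since no node of $X$ is within $t-1-j$ steps of $z$.

The event in question thus requires that $\alpha$ and $\beta$ differ on more than $L$ edges from $U$ to $Z$, and that all these differing edges belong to $\beta$. Given the set of differing edges, each belongs to $\beta$ independently with probability $1/2$. □

The *sketch* of a probe consists of $z$ and a subgraph $H\subseteq\omega'$. It is built in

$$M=\lceil(4L)^t(2f+7)\ln n\rceil$$

trials. In each trial, every edge of $\omega'$ is kept independently with probability $1/L$. The machines run a reverse breadth-first search from $z$ to depth $t$ on the kept edges, and publish one tree edge for each node discovered. The graph $H$ is the union of these trees.

Call $H$ *good* if $d_{H\setminus Q}(u,z)=d_{\omega'\setminus Q}(u,z)$ for every node $u$ and every set $Q$ of at most $f$ edges for which the right side is at most $t$.

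**LEMMA 8.** *The sketch is good with probability at least $1-n^{-6}$.*

PROOF. Fix $u$, $Q$, and a shortest path from $u$ to $z$ in $\omega'\setminus Q$ of length at most $t$. A trial keeps this path and discards all of $Q$ with probability at least $L^{-t}(1-1/L)^{tL}\ge(4L)^{-t}$. Its tree then contains an equally short path that avoids $Q$. All $M$ trials fail with probability at most $n^{-2f-7}$. There are at most $n^{2f+1}$ pairs $(u,Q)$. □

We decode a sketch as follows. Set $\tilde g(\sigma)=0$ if $z$ is uninfected and there is a set $Q\subseteq R\cap H$ of at most $f$ edges such that

$$\tau(u)+d_{H\setminus Q}(u,z)>t\quad\text{for all infected }u\text{ with }\tau(u)\ge i.\tag{3}$$

Otherwise set $\tilde g(\sigma)=1$. Each edge of $H$ was published by its owner, so its place in the edge order is known. Hence a machine can evaluate $\tilde g(\sigma^0)$ and $\tilde g(\sigma^1)$ at its own slots without further communication.

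**LEMMA 9.** *Fix a slot, and let $\sigma$ be the state after that slot in a simulation independent of the probe and its sketch. Then $\mathbb P[\tilde g(\sigma)\ne g(\sigma)]\le2n^{-6}$.*

PROOF. The two values agree if $z$ is infected. Assume that $z$ is uninfected and that $H$ is good.

If $g(\sigma)=1$, the path in (2) avoids every $Q\subseteq R$. Since $H$ is good, (3) fails for every permitted $Q$, so $\tilde g(\sigma)=1$.

Suppose $g(\sigma)=0$, and let $\alpha$ be as in Lemma 6. Let $\Phi$ be the set of edges of $R\cap\omega'$ that are critical for $\alpha$. We claim that $Q=\Phi\cap H$ satisfies (3). A path violating (3) has length at most $t-i$, and it must use an edge of $R$ because $g(\sigma)=0$. Let $(u',v')$ be its last such edge. Then $\tau(u')\le i$, and the rest of the path lies in $\omega'\setminus R$ and has length at most $t-i-1$. Hence $(u',v')\in\Phi\cap H$, a contradiction. So the decoder is correct whenever $|\Phi|\le f$.

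Put $\beta=(\omega'\cap R)\cup(\omega\setminus R)$. The simulation determines $R$ by reading only the coordinates of $\omega$ in $R$. Swapping the two worlds outside $R$ is therefore a measure-preserving involution, and $\alpha,\beta$ are independent worlds. Since $\Phi\subseteq\beta$, Lemma 7 bounds the probability that $g(\sigma)=0$ and $|\Phi|>f$ by $n^{-6}$. Lemma 8 completes the proof. □

## 5. THE DISTRIBUTED ESTIMATOR

Take $s$ independent sketches. Let $\tilde\Delta_e$ be the average over them of $\tilde g(\sigma^1)-\tilde g(\sigma^0)$. The *corrected value* of a simulation is

$$Y=\frac{I_t}n-\sum_{e\text{ revealed}}(\omega_e-w_e)\tilde\Delta_e.$$

Each term of the sum is known to the owner of its edge.

**LEMMA 10.** *Conditional on the sketches, $Y$ has mean $p$. If $s\le n^3/8$, then $\mathbb E(Y-p)^2\le3tp/s$.*

PROOF. By Lemma 6, $Y-p=\sum_e(\omega_e-w_e)(\Delta_e-\tilde\Delta_e)$, where the sum is over revealed edges. Given the sketches, its terms are martingale differences. This proves the first claim, and it gives

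$$\mathbb E(Y-p)^2=\mathbb E\sum_ew_e(1-w_e)(\Delta_e-\tilde\Delta_e)^2.$$

Let $\bar\Delta_e$ be the average of the exact differences $g(\sigma^1)-g(\sigma^0)$ over the $s$ probes. Given the simulation, it is an average of independent Bernoulli variables with mean $\Delta_e$. Its variance is at most $\Delta_e/s$. Lemma 6 yields

$$\mathbb E\sum_ew_e(1-w_e)(\Delta_e-\bar\Delta_e)^2\le tp/s.$$

Let $\eta(\sigma)\in[0,1]$ be the fraction of sketches decoded incorrectly at $\sigma$. Then $|\bar\Delta_e-\tilde\Delta_e|\le\eta(\sigma^1)+\eta(\sigma^0)$, and so

$$w_e(1-w_e)(\bar\Delta_e-\tilde\Delta_e)^2\le2\big(w_e\,\eta(\sigma^1)+(1-w_e)\,\eta(\sigma^0)\big).$$

The expression in parentheses is the conditional mean of $\eta$ at the next state. There are at most $tn^2$ slots, so by Lemma 9 these terms have expected sum at most $4tn^{-4}$. Altogether,

$$\mathbb E(Y-p)^2\le2tp/s+8tn^{-4}\le3tp/s.\qquad\square$$

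It remains to choose the number of simulations. As in [11], we increase it only while simulations are cheap.

**ALGORITHM CorrectedEst**

```
Input: network G, seed set S, horizon t, precision ε
1  s ← ⌈40√t / ε⌉ and B ← sn.
2  Publish the sketches of s independent probes.
3  For N = 1, 2, 4, ...: run a fresh batch of N simulations.
   Stop at the first N whose batch infects at least 2B nodes in total.
4  Run N fresh simulations. Each machine publishes the sum of its
   correction terms, rounded to within ε/(2n²).
5  Return n times the average corrected value of these N simulations.
Abort if lines 3 and 4 together infect more than 480B nodes.
```

**THEOREM 11.** *Let $1/n\le\epsilon<1$, and let the edges of a directed network be divided arbitrarily among $k\le n$ machines. With probability at least $2/3$, CorrectedEst returns a value in $(1\pm\epsilon)h_t(G)$. It writes at most $(n/\epsilon)\cdot O(\log n)^{t+3}$ bits.*

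PROOF. By Markov's inequality, a batch of size $N$ stops line 3 with probability at most $Nh/(2B)$. Summing over powers of two, the probability of stopping with $Nh<B/10$ is at most $1/10$.

Let $N^*$ be the first power of two with $N^*h\ge4B$. Then $N^*h<8B$. Since $\mathrm{Var}(I_t)\le nh$, Chebyshev's inequality shows that a batch of size $N^*$ fails to stop line 3 with probability at most $4n/(N^*h)\le1/20$.

The batches of size at most $N^*$, including the one in line 4, infect at most $24B$ nodes in expectation. They exceed $480B$ with probability at most $1/20$.

Now consider the algorithm without its abort rule, and condition on a value $N\ge B/(10h)=s/(10p)$. This value is independent of the sketches and of the coins in line 4. Given the sketches, the corrected values are independent with mean $p$. By Lemma 10, their average $\bar Y$ satisfies

$$\mathbb E(\bar Y-p)^2\le\frac{3tp}{sN}\le\frac{30tp^2}{s^2}\le\frac{30}{1600}\,\epsilon^2p^2.$$

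Hence $|\bar Y-p|>\epsilon p/2$ with probability at most $3/40$. Rounding adds at most $k\epsilon/(2n^2)\le\epsilon p/2$. The four failure probabilities sum to $11/40<1/3$.

Each trial in a sketch costs $O(n\log n+kt)$ bits. Line 2 therefore costs

$$O(sM\cdot tn\log n)=(n/\epsilon)\cdot O(\log n)^{t+3}.$$

The simulations of a batch run in parallel. An infection is announced with $O(\log n)$ bits, and passing the turn between machines costs $O(kt)$ bits per batch. Lines 3 and 4 thus cost $O((B+kt)\log n)$ bits, which is within the same bound. □

If we omit the sketches and corrections and take $s=\Theta(1/\epsilon^2)$, the same argument applies with $\mathrm{Var}(I_t/n)\le p$. It recovers the simulation bound $C(n,t,\epsilon)=O(n\epsilon^{-2}\log n)$ at every horizon. So Theorem 3 is tight to within one logarithmic factor.

Two questions remain open. The first is whether $n\sqrt t/\epsilon$ is the true cost at intermediate horizons. The second is whether complete cascades, where no deadline penalizes a detour, admit a protocol with Õ(n/ε) bits.

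## 6. REFERENCES

[1] S. Assadi and R. Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. In *FOCS*, 2020.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68:702–732, 2004.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 32:331–332, 1946.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[5] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. Information lower bounds via self-reducibility. In *CSR*, 2013. ECCC TR12-177.

[6] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

[7] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

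[8] S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 27(2), 2002.

[9] J. Hershberger, S. Suri, and A. Bhosle. On the difficulty of some shortest path problems. *ACM Trans. Algorithms*, 3(1), 2007.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[11] B. Lucier, J. Oren, and Y. Singer. Influence at scale: Distributed computation of complex contagion in networks. In *KDD*, 2015.

[12] H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. In *SIGMETRICS*, 2017.

[13] A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 106(2), 1992.

[14] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

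[15] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[16] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[17] D. Van Gucht, R. Williams, D. P. Woodruff, and Q. Zhang. The communication complexity of distributed set-joins with applications to matrix multiplication. In *PODS*, 2015.

[18] V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM*, 65(5), 2018.

[19] O. Weimann and R. Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. *ACM Trans. Algorithms*, 9(2), 2013.

[20] D. P. Woodruff and Q. Zhang. An optimal lower bound for distinct elements in the message passing model. In *SODA*, 2014.

[21] D. P. Woodruff and Q. Zhang. Distributed statistical estimation of matrix products with applications. In *PODS*, 2018.

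[22] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## APPENDIX: PROOF OF LEMMA 1

We use the following theorem of Braverman et al. [5]. There is a constant $\delta_0>0$ such that the following holds for all large $N$. If a protocol decides, with error at most $\delta_0$, whether $x,y\in\{0,1\}^N$ are at Hamming distance at least $N/2+\sqrt N$ or at most $N/2-\sqrt N$, then its transcript reveals $\Omega(N)$ bits of information about uniformly random inputs $(x,y)$.

For bounded $N$, a small enough $c_0$ forces SUM to be computed exactly, and the $\Omega(q)$ bound for disjointness [13] applies. So let $N$ be large. We may assume that $q=2r-1$ and that the protocol errs with probability at most $\delta_0$. Let $\Pi$ be its transcript and $c$ its cost. All information quantities below are also conditioned on the public coins.

Following [13], choose for each $i$ an independent uniform partition $P_i=(U_i,W_i,\{j_i\})$ of $[q]$ with $|U_i|=|W_i|=r-1$. Let $A_i$ be a uniform subset of $U_i\cup\{j_i\}$, and let $B_i$ be an independent uniform subset of $W_i\cup\{j_i\}$. Let $x_i$ and $y_i$ indicate whether $j_i\in A_i$ and $j_i\in B_i$. Then $\mathrm{SUM}=\sum_ix_iy_i$. Write $P=(P_i)_i$ and $\mathcal D_i=(P,x_{<i},y_{<i})$.

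Given $\mathcal D_i$, the two parties' inputs are independent. Let $\Pi_{ab}$ be the law of the transcript given also $(x_i,y_i)=(a,b)$. The cut-and-paste lemma [2] says that the Hellinger distance between $\Pi_{00}$ and $\Pi_{11}$ equals that between $\Pi_{01}$ and $\Pi_{10}$. By the triangle inequality, all distances among the four laws are at most a constant times the larger of the distances from $\Pi_{00}$ to $\Pi_{10}$ and to $\Pi_{01}$.

For a uniform variable with two or four values, its mutual information with $\Pi$ is within constant factors of the largest squared Hellinger distance between the conditional laws. Hence

$$I(x_iy_i;\Pi\mid\mathcal D_i)=O\big(I(x_i;\Pi\mid\mathcal D_i,y_i=0)+I(y_i;\Pi\mid\mathcal D_i,x_i=0)\big).$$

Now condition on $y_i=0$, on $W_i$, on the other partitions, and on $x_{<i},y_{<i}$. Then $j_i$ is uniform among the $r$ elements outside $W_i$, and it is independent of the sets and the transcript. The $r$ membership bits of $A_i$ are independent. Therefore

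$$I(x_i;\Pi\mid\mathcal D_i,y_i=0)\le\frac1rI(A_i;\Pi\mid\mathcal D_i,y_i=0)\le\frac2rI(A_iB_i;\Pi\mid\mathcal D_i)\le\frac2rI(A_iB_i;\Pi\mid P,A_{<i},B_{<i}).$$

The last step holds because the pairs $(A_i,B_i)$ are independent given $P$. The term for $y_i$ is symmetric. Summing over $i$ by the chain rule gives $I(xy;\Pi\mid P)=O(c/q)$.

Given $x$ and $y$, the parties can draw $P$ publicly, fill in their sets privately, run the protocol, and exchange $|x|$ and $|y|$. This determines the Hamming distance $|x|+|y|-2\,\mathrm{SUM}$ to within $2c_0\sqrt N<\sqrt N$. It reveals $O(c/q+\log N)$ bits of information about $(x,y)$. By the theorem of [5], $c=\Omega(Nq)$. □
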